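# A Short Convergence Proof for the Stochastic Primal-Dual Coordinate Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual coordinate (SPDC) method of Zhu and Zhao solves nonlinear convex cone programs by updating one random block of variables at a time. We give a short, self-contained proof of its almost sure convergence theorem. The primal step and the dual step each contribute one inequality, and together they produce a single nonnegative supermartingale. The same estimate yields the almost sure rate, the expected rate and the high probability complexity bound. It also shows that the whole primal sequence converges, and it improves the almost sure rate from $O(1/t^{(1-\alpha)/2})$ to $O(1/t^{1-\alpha})$.

## 1. Introduction

Block coordinate methods keep iterations cheap by working on a small part of the variables at a time. In the absence of coupling constraints, their randomized versions were analyzed by Nesterov [10] and by Richtárik and Takáč [11]. Coupling constraints can be handled by adding a multiplier update. Gao, Xu and Zhang [7] did this for linear constraints, and Xu [15] for smooth nonlinear inequalities.

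This paper concerns the nonlinear convex cone program

$$
\text{(P)}\qquad \min\ F(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)\in-\mathbf C,\quad u\in\mathbf U .
$$

Here $\mathbf C\subset\mathbf R^m$ is a nonempty closed convex cone and $\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N\subset\mathbf R^n$ is closed and convex. The function $G$ is smooth, while $J(u)=\sum_iJ_i(u_i)$ and $\Theta(u)=\sum_i\Theta_i(u_i)$ need not be.

Zhu and Zhao [17] derived SPDC for (P) from the auxiliary problem principle of Cohen and Zhu [4]. Their main result [17, Theorem 4.4] states that, almost surely, the weighted augmented Lagrangian gaps are summable and every primal cluster point is optimal. Their proof has three stages.

1. Three descent inequalities for the ordinary Lagrangian, based in part on a projection inequality from [16], are combined with the Robbins–Siegmund theorem [12]. This shows that two residual series converge.
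2. Three more inequalities treat the augmented Lagrangian, with those residuals as error terms. The Robbins–Siegmund theorem is applied again.
3. A lemma on sequences from [4] and the stability of the augmented Lagrangian identify the cluster points.

Their rate theorems require, in addition, a value function argument and a further descent estimate. We know of no other proof for this algorithm. The later analyses [18, 19] concern methods whose dual step is damped by a factor of order $1/N$, and so do not cover SPDC.

Our proof takes one pass. We compare the augmented Lagrangian at an *arbitrary* bounded multiplier directly with the ordinary Lagrangian at the multiplier used in the primal step. In this comparison the quadratic penalty is exactly the term that completes a square, so no residual series appears. What remains is the usual one-step estimate for a stochastic proximal method. Beyond elementary convexity, we use only the projection onto a cone and the convergence of nonnegative supermartingales.

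The individual tools are known. The primal estimate is that of the stochastic auxiliary problem principle [6, 2], written with the three-point identity of [3]. Expanding the squared distance between multipliers is classical for the method of multipliers; see [13] and [15, Lemmas 3.1 and 3.2]. The bound on the step length, the weights on the dual distance and the test multiplier of Section 5 all appear in [17]. We normalize the supermartingale as in [12], and the argument with a countable dense set of solutions comes from [1, 5]. Our contribution is the comparison in Lemma 4.1(ii) and the resulting reduction of the whole analysis to Proposition 4.2.

Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 proves the convergence theorem. Sections 5 and 6 deduce the almost sure and expected rates.

## 2. Preliminaries

### 2.1. Notation and assumptions

All norms are Euclidean. The conjugate cone is $\mathbf C^*=\{p:\langle p,x\rangle\ge0\ \ \forall x\in\mathbf C\}$, and the Lagrangian of (P) is $L(u,p)=F(u)+\langle p,\Theta(u)\rangle$.

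**Assumption 1.**

- (i) $J$ is convex and lower semicontinuous (l.s.c.). At each $u\in\mathbf U$ it has a subgradient of norm at most $c_1\|u\|+c_2$, where $c_1,c_2>0$.
- (ii) $G$ is convex and differentiable, with Lipschitz gradient on $\mathbf U$.
- (iii) $\Theta$ is $\tau$-Lipschitz and $\mathbf C$-convex on $\mathbf U$. The latter means that $\langle q,\Theta(\cdot)\rangle$ is convex for all $q\in\mathbf C^*$.
- (iv) $L$ has a saddle point $(u^*,p^*)$ on $\mathbf U\times\mathbf C^*$ with $\|p^*\|\le\mu_0$.

The assumptions of [17] also include coercivity of $F$ and, when $\mathbf C$ has interior points, Slater's condition. In that case a saddle point exists by the Lagrange multiplier theorem [8, Chapter 8]. In every case (iv) is part of the setting of [17, Sections 2.2 and 2.4], since $\mu_0$ enters the algorithm and $p^*$ enters the theorem. We make no other use of those two conditions.

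Fix any saddle point as in (iv). Write $\mathbf U^*$ for the solution set of (P) and $F^*$ for the optimal value. Then $u^*\in\mathbf U^*$, and

$$
L(v,q)\le F^*\le L(u,p^*)\qquad\text{for all } v\in\mathbf U^*,\ q\in\mathbf C^*,\ u\in\mathbf U. \tag{2.1}
$$

### 2.2. The augmented Lagrangian

For $\gamma>0$, the augmented Lagrangian is

$$
L_\gamma(u,p)=F(u)+\min_{\xi\in-\mathbf C}\Big\{\langle p,\Theta(u)-\xi\rangle+\frac\gamma2\|\Theta(u)-\xi\|^2\Big\}. \tag{2.2}
$$

Completing the square shows that the minimum is attained and that

$$
L_\gamma(u,p)=F(u)+\frac1{2\gamma}\Big[\operatorname{dist}_{-\mathbf C}\big(p+\gamma\Theta(u)\big)^2-\|p\|^2\Big]. \tag{2.3}
$$

In particular, $L_\gamma(\cdot,p)$ is l.s.c. on $\mathbf U$.

**Lemma 2.1.** *Let $u\in\mathbf U$. Then $L_\gamma(u,p)\ge L(u,p)$ for all $p\in\mathbf C^*$. Moreover, $L_\gamma(u,p^*)\ge F^*$, with equality if and only if $u\in\mathbf U^*$.*

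*Proof.* If $\xi$ is the minimizer in (2.2), then

$$
L_\gamma(u,p)=L(u,p)+\langle p,-\xi\rangle+\frac\gamma2\|\Theta(u)-\xi\|^2 .
$$

The last two terms are nonnegative for $p\in\mathbf C^*$. With (2.1), this gives both inequalities. If $L_\gamma(u,p^*)=F^*$, the last term vanishes. Then $\Theta(u)=\xi\in-\mathbf C$, and (2.2) gives $F(u)=F^*$. Conversely, for $u\in\mathbf U^*$ the choice $\xi=\Theta(u)$ in (2.2) gives $L_\gamma(u,p^*)\le F^*$. ∎

### 2.3. Projection onto a convex cone

Let $\Pi$ be the projection onto $\mathbf C^*$. Moreau's decomposition [9] says that $y-\Pi(y)$ is the projection of $y$ onto $-\mathbf C$ and is orthogonal to $\Pi(y)$. Thus $\langle q,y\rangle\le\langle q,\Pi(y)\rangle$ for $q\in\mathbf C^*$, with equality when $q$ is a multiple of $\Pi(y)$. Consequently

$$
\operatorname{dist}_{-\mathbf C}(y)=\|\Pi(y)\|=\max\{\langle q,y\rangle:\ q\in\mathbf C^*,\ \|q\|\le1\}. \tag{2.4}
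$$

Set $\mu=\mu_0+1$, and let $\mathcal P_\mu$ be the projection onto the ball $\mathfrak B_\mu=\{p:\|p\|\le\mu\}$. Both $\Pi$ and $\mathcal P_\mu$ are nonexpansive.

## 3. Stochastic primal-dual coordinate method

The method depends on a core function $K$ and on step sizes $\epsilon^k$.

**Assumption 2.** On $\mathbf U$, the function $K$ is differentiable and $\beta$-strongly convex, and $\nabla K$ is $B$-Lipschitz. The step sizes satisfy

$$
0<\epsilon^{k+1}\le\epsilon^k,\qquad\sum_k\epsilon^k=+\infty,\qquad\sum_k(\epsilon^k)^2<+\infty .
$$

The function $D(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$ then satisfies

$$
\frac\beta2\|u-v\|^2\le D(u,v)\le\frac B2\|u-v\|^2. \tag{3.1}
$$

**Algorithm SPDC** [17]. Start from $u^0\in\mathbf U$ and $p^0\in\mathbf C^*\cap\mathfrak B_\mu$. At iteration $k=0,1,\dots$, put $q^k=\Pi\big(p^k+\gamma\Theta(u^k)\big)$ and

$$
f_i^k(u)=\langle\nabla_iG(u^k),u_i\rangle+J_i(u_i)+\langle q^k,\Theta_i(u_i)\rangle .
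$$

Draw $i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past, and set

$$
u^{k+1}=\arg\min_{u\in\mathbf U}\Big\{f^k_{i(k)}(u)+\frac1{\epsilon^k}D(u,u^k)\Big\},\qquad
p^{k+1}=\mathcal P_\mu\Big(\Pi\big(p^k+\gamma\Theta(u^{k+1})\big)\Big).
$$

For $u\in\mathbf U$, let $u'\in\mathbf U$ be the point $u^k$ with its $i$th block replaced by $u_i$. Then

$$
f_i^k(u^k)-f_i^k(u)=\langle\nabla G(u^k),u^k-u'\rangle+J(u^k)-J(u')+\langle q^k,\Theta(u^k)-\Theta(u')\rangle. \tag{3.2}
$$

Hence $f_i^k$ is convex and l.s.c. on $\mathbf U$, and $u^{k+1}$ is well defined.

*Remark 3.1.* We do not need the upper bound on $\epsilon^k$ imposed in [17, (3.1)]. When $K$ is additive over the blocks, only block $i(k)$ moves. That property is used in [17, (4.8)], but not here.

Assumptions 1 and 2 are in force from now on.

## 4. Convergence analysis

Let $\mathbb E_k$ denote conditional expectation given $i(0),\dots,i(k-1)$. These indices determine $u^k$, $p^k$ and $q^k$. Each iterate therefore takes finitely many values, so integrability at a fixed iteration is automatic. Define

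$$
M(u)=\|\nabla G(u)\|+c_1\|u\|+c_2+\tau\big(2\mu+\gamma\|\Theta(u)\|\big),
$$

$$
e_k=\frac{\big(\epsilon^kM(u^k)\big)^2}{\beta},\qquad V_k(p)=\frac{\epsilon^k}{2\gamma}\|p-p^k\|^2 .
$$

The function $M$ is Lipschitz on $\mathbf U$. Since $p^k\in\mathfrak B_\mu$, we have

$$
0\le V_k(p)\le\frac{2\mu^2\epsilon^k}{\gamma}\qquad\text{for all }p\in\mathfrak B_\mu. \tag{4.1}
$$

**Lemma 4.1 (Primal and dual one-step inequalities).**

*(i) For every $v\in\mathbf U^*$,*

$$
\frac{\epsilon^k}N\big[L(u^k,q^k)-F^*\big]\le D(v,u^k)-\mathbb E_kD(v,u^{k+1})+e_k .
$$

*(ii) On every sample path and for every $p\in\mathfrak B_\mu$,*

$$
\epsilon^k\big[L_\gamma(u^k,p)-L(u^k,q^k)\big]\le V_k(p)-V_{k+1}(p)+e_k .
$$

*Proof.* Write $f=f^k_{i(k)}$ and $\delta=\|u^{k+1}-u^k\|$.

(i) We have $\|q^k\|\le\mu+\gamma\|\Theta(u^k)\|$. So (3.2), the subgradient inequality for $J$ at $u^k$ and the Lipschitz property of $\Theta$ give

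$$
f(u^k)-f(u^{k+1})\le M(u^k)\,\delta .
$$

The optimality condition for $u^{k+1}$ states that, for all $u\in\mathbf U$,

$$
\begin{aligned}
\epsilon^k\big[f(u^{k+1})-f(u)\big]&\le\langle\nabla K(u^{k+1})-\nabla K(u^k),u-u^{k+1}\rangle\\
&=D(u,u^k)-D(u,u^{k+1})-D(u^{k+1},u^k).
\end{aligned}
$$

Combining the two displays, we get

$$
\epsilon^k\big[f(u^k)-f(u)\big]\le D(u,u^k)-D(u,u^{k+1})-D(u^{k+1},u^k)+\epsilon^kM(u^k)\,\delta. \tag{4.2}
$$

For $u=u^k$, this and (3.1) yield $\beta\delta^2\le\epsilon^kM(u^k)\delta$. Hence

$$
\epsilon^kM(u^k)\,\delta\le e_k. \tag{4.3}
$$

Now take $u=v$ in (4.2), drop the term $-D(u^{k+1},u^k)$, use (4.3) and apply $\mathbb E_k$. This proves (i), because convexity of $G$ and (2.1) give

$$
N\,\mathbb E_k\big[f(u^k)-f(v)\big]=\sum_{i=1}^N\big[f_i^k(u^k)-f_i^k(v)\big]\ge L(u^k,q^k)-L(v,q^k)\ge L(u^k,q^k)-F^* .
$$

(ii) Put $z=(q^k-p^k)/\gamma$. By Moreau's decomposition of $p^k+\gamma\Theta(u^k)$, the vector $\xi=\Theta(u^k)-z$ lies in $-\mathbf C$ and is orthogonal to $q^k$. Thus $L(u^k,q^k)=F(u^k)+\langle q^k,z\rangle$. Using this $\xi$ in (2.2), and then $p-p^k=(p-q^k)+\gamma z$, we obtain

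$$
L_\gamma(u^k,p)-L(u^k,q^k)\le\langle p-q^k,z\rangle+\frac\gamma2\|z\|^2=\frac{\|p-p^k\|^2-\|p-q^k\|^2}{2\gamma}. \tag{4.4}
$$

It remains to replace $q^k$ by $p^{k+1}$ on the right. The projections are nonexpansive and $\mathcal P_\mu(p)=p$, so

$$
\|p-p^{k+1}\|\le\big\|p-\Pi\big(p^k+\gamma\Theta(u^{k+1})\big)\big\|\le\|p-q^k\|+\gamma\tau\delta .
$$

Since $x^2-y^2\le2x(x-y)$ for real $x,y$, and $\|p-p^{k+1}\|\le2\mu$, it follows that

$$
\frac{\|p-p^{k+1}\|^2-\|p-q^k\|^2}{2\gamma}\le2\mu\tau\delta\le M(u^k)\,\delta .
$$

Insert this in (4.4) and multiply by $\epsilon^k$. Then (4.3) and $\epsilon^{k+1}\le\epsilon^k$ give (ii). ∎

The next step uses Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit [14, Chapter 11].

**Proposition 4.2 (A uniform bound on the accumulated gaps).**

*(i) For each $v\in\mathbf U^*$, the sequence $D(v,u^k)$ almost surely has a finite limit.*

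*(ii) There are a constant $d$, not depending on $N$, and a random variable $Z>0$ with $\mathbb EZ\le Nd$, such that on every sample path*

$$
\sum_{k=0}^t\epsilon^k\big[L_\gamma(u^k,p)-F^*\big]\le Z\qquad\text{for all }t\ge0\text{ and all }p\in\mathfrak B_\mu. \tag{4.5}
$$

*Proof.* (i) Set

$$
a_k=\epsilon^k\big[L(u^k,q^k)-F^*\big]+V_k(p^*)-V_{k+1}(p^*)+e_k,
$$

$$
X_k=1+D(v,u^k)+\frac1N\Big[V_k(p^*)+\sum_{j<k}a_j\Big].
$$

By Lemmas 4.1(ii) and 2.1, $a_k\ge\epsilon^k[L_\gamma(u^k,p^*)-F^*]\ge0$. So all terms of $X_k$ are nonnegative. They are determined by $i(0),\dots,i(k-1)$.

Since $M$ is Lipschitz, (3.1) provides a constant $\kappa$, depending on $v$, such that $2M(u)^2/\beta\le\kappa\,(1+D(v,u))$ on $\mathbf U$. Lemma 4.1(i) now gives

$$
\begin{aligned}
\mathbb E_kX_{k+1}-X_k&=\mathbb E_kD(v,u^{k+1})-D(v,u^k)+\frac{\epsilon^k}N\big[L(u^k,q^k)-F^*\big]+\frac{e_k}N\\
&\le2e_k\le\kappa(\epsilon^k)^2X_k .
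\end{aligned}
$$

The products $\pi_k=\prod_{j<k}\big(1+\kappa(\epsilon^j)^2\big)$ increase to a finite limit $\pi_\infty$, and $X_k/\pi_k$ is a nonnegative supermartingale. Hence $X_k$ almost surely has a finite limit, and $\mathbb EX_k\le\pi_\infty X_0$. By monotone convergence,

$$
\mathbb E\sum_{k=0}^\infty a_k\le N\pi_\infty X_0. \tag{4.6}
$$

So $\sum_ka_k$ converges almost surely, while $V_k(p^*)\to0$ by (4.1). The remaining term $D(v,u^k)$ of $X_k$ must therefore converge as well.

(ii) Let $Z=\sum_ka_k+4\mu^2\epsilon^0/\gamma$. By (4.6) with $v=u^*$ and by (4.1), we have $\mathbb EZ\le Nd$ for

$$
d=\pi_\infty\Big(1+D(u^*,u^0)+\frac{2\mu^2\epsilon^0}\gamma\Big)+\frac{4\mu^2\epsilon^0}\gamma .
$$

Lemma 4.1(ii) can be rewritten as

$$
\epsilon^k\big[L_\gamma(u^k,p)-F^*\big]\le a_k+\big[V_k(p)-V_{k+1}(p)\big]-\big[V_k(p^*)-V_{k+1}(p^*)\big].
$$

The sum of the right side over $0\le k\le t$ is at most $\sum_ka_k+V_0(p)+V_{t+1}(p^*)$, which is at most $Z$ by (4.1). ∎

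The following statement contains [17, Theorem 4.4].

**Theorem 4.3 (Almost sure convergence).** *With probability one,*

*(i) $\displaystyle\sum_{k=0}^\infty\epsilon^k\big[L_\gamma(u^k,p^*)-L_\gamma(u^*,p^*)\big]<+\infty$;*

*(ii) the sequence $\{u^k\}$ converges to a point of $\mathbf U^*$. In particular, it is bounded and all its cluster points solve (P).*

*Proof.* (i) By Lemma 2.1, $L_\gamma(u^*,p^*)=F^*$ and the terms are nonnegative. Take $p=p^*$ in (4.5).

(ii) Let $Q$ be a countable dense subset of $\mathbf U^*$. Almost surely, (i) holds and $D(v,u^k)$ has a finite limit for every $v\in Q$. Fix such a sample path.

By (3.1), $\{u^k\}$ is bounded. By (i) and $\sum_k\epsilon^k=+\infty$, we have $\liminf_kL_\gamma(u^k,p^*)=F^*$. Hence some subsequence satisfies $u^{k_j}\to\bar u\in\mathbf U$ and $L_\gamma(u^{k_j},p^*)\to F^*$. Lower semicontinuity and Lemma 2.1 give $\bar u\in\mathbf U^*$.

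For every $v\in Q$, (3.1) shows that

$$
\frac\beta2\limsup_k\|v-u^k\|^2\le\lim_kD(v,u^k)=\lim_jD(v,u^{k_j})\le\frac B2\|v-\bar u\|^2 .
$$

Thus $\limsup_k\|u^k-\bar u\|\le\big(1+\sqrt{B/\beta}\big)\|v-\bar u\|$. Letting $v\to\bar u$ within $Q$ proves that $u^k\to\bar u$. ∎

*Remark 4.4.* The comparison in [17, Lemma 4.3] passes through $L_\gamma(u^k,p^k)$. It leaves a positive multiple of $\epsilon^k\|q^k-p^k\|^2$, whose summability must be proved beforehand. Passing through $L(u^k,q^k)$, as in (4.4), leaves no such term. This is why one supermartingale suffices.

## 5. Almost sure convergence rate analysis

Put $S_t=\sum_{k=0}^t\epsilon^k$ and $\bar u_t=S_t^{-1}\sum_{k=0}^t\epsilon^ku^k$. The rates are deterministic consequences of (4.5).

**Theorem 5.1 (Almost sure rate).** *Let $Z$ be the almost surely finite random variable of Proposition 4.2. Almost surely, for all $t\ge0$,*

*(i) $L_\gamma(\bar u_t,p^*)-L_\gamma(u^*,p^*)\le Z/S_t$;*

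*(ii) $-\mu_0Z/S_t\le F(\bar u_t)-F^*\le Z/S_t$;*

*(iii) $\operatorname{dist}_{-\mathbf C}\big(\Theta(\bar u_t)\big)\le Z/S_t$.*

*Proof.* By (2.4), the nonnegative function $u\mapsto\operatorname{dist}_{-\mathbf C}(p+\gamma\Theta(u))$ is a maximum of convex functions. Its square is therefore convex, and so is $L_\gamma(\cdot,p)$ by (2.3). Jensen's inequality and (4.5) give

$$
L_\gamma(\bar u_t,p)-F^*\le Z/S_t\qquad\text{for all }p\in\mathfrak B_\mu. \tag{5.1}
$$

The case $p=p^*$ is (i).

Let $\rho=\operatorname{dist}_{-\mathbf C}(\Theta(\bar u_t))$. By (2.4), some $p\in\mathbf C^*\cap\mathfrak B_\mu$ satisfies $\langle p,\Theta(\bar u_t)\rangle=\mu\rho$. For this $p$, (5.1) and Lemma 2.1 yield

$$
F(\bar u_t)-F^*+\mu\rho\le Z/S_t .
$$

On the other hand, (2.1) and (2.4) yield

$$
F(\bar u_t)-F^*\ge-\langle p^*,\Theta(\bar u_t)\rangle\ge-\mu_0\rho .
$$

Since $\mu-\mu_0=1$, these two inequalities imply (iii), and then (ii). ∎

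*Remark 5.2.* Let $1/2<\alpha<1$, and take $\epsilon^0=1$ and $\epsilon^k=k^{-\alpha}$ for $k\ge1$. Then $S_t\ge t^{1-\alpha}$, so suboptimality and infeasibility are almost surely $O(1/t^{1-\alpha})$. To recover the three bounds of [17, Theorem 5.3], put $d_1=\max\{Z,\gamma Z^2/2\}$ and observe that, for $t\ge1$,

$$
\frac Z{S_t}\le\min\bigg\{\frac{d_1}{t^{1-\alpha}},\ \sqrt{\frac{2d_1}{\gamma t^{1-\alpha}}}\bigg\}.
$$

As in the proof given in [17], the constant $d_1$ depends on the sample path.

## 6. Expected convergence rate

Because $Z$ is integrable, no new estimate is needed.

**Theorem 6.1 (Expected feasibility and suboptimality).** *For the step sizes of Remark 5.2 and all $t\ge1$,*

$$
\mathbb E\operatorname{dist}_{-\mathbf C}\big(\Theta(\bar u_t)\big)\le\frac{Nd}{t^{1-\alpha}},\qquad
-\frac{\mu_0Nd}{t^{1-\alpha}}\le\mathbb E\big[F(\bar u_t)-F^*\big]\le\frac{Nd}{t^{1-\alpha}} .
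$$

*Proof.* Take expectations in Theorem 5.1(ii) and (iii), and use $\mathbb EZ\le Nd$ and $S_t\ge t^{1-\alpha}$. ∎

This gives [17, Theorem 6.3] with $d_2=\max\{1,\gamma\}\,d$.

*Remark 6.2 (High probability complexity bound).* Let $\varepsilon>0$ and $0<\eta<1$. By Markov's inequality, $Z<Nd/\eta$ with probability at least $1-\eta$. On that event, Theorem 5.1 with the same step sizes gives

$$
|F(\bar u_t)-F^*|+\operatorname{dist}_{-\mathbf C}\big(\Theta(\bar u_t)\big)\le\frac{(1+\mu)Z}{t^{1-\alpha}}<\varepsilon
\qquad\text{whenever}\qquad t\ge\bigg(\frac{(1+\mu)Nd}{\varepsilon\eta}\bigg)^{\frac1{1-\alpha}} .
$$

This is the complexity bound of [17, Section 6], now valid for all such $t$ simultaneously.
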